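# When Do Errors on Errors Have a Density?

Claude

*Autonomous unpublished manuscript*

We study the random scale $V=\prod_{i\ge0}(1\pm a\lambda^i)$ produced by an infinite regress of errors on errors, with independent fair signs, first error rate $a\in(0,1)$ and decay rate $\lambda\in(0,1)$. Its law is singular for $\lambda<\frac12$ and has a bounded density for $\lambda=\frac12$.

For **every** $\lambda>\frac12$, we prove that $V$ has a density for all $a$ outside a set of Hausdorff dimension zero, which depends on $\lambda$. This includes the decay rates at which the first-order approximation $1+\sum\pm a\lambda^i$ is singular for every $a$. For transcendental $\lambda$ the proof uses the 2026 dimension formula for self-similar measures.

Exceptions do occur. For an explicit sequence of rates $\lambda>\frac12$, we give infinitely many $a$ for which $V$ is singular. At those rates no $a$ gives a square integrable density.

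## 1 INTRODUCTION AND DEFINITIONS

**Background.** In Chapter 20 of [1], Taleb thickens the tails of a Gaussian by giving its standard deviation a proportional error, giving that error an error, and so on; see also Taleb and Cirillo [2]. In the "bleed" regime [1, §20.2.1], each error rate is $\lambda$ times the previous one. The limit is a Gaussian scale mixture whose second and fourth moments are $q$-Pochhammer products.

The two-state errors are introduced there as a substitute for a density on the scale. We ask whether infinitely many layers give a density back.

**Definition 1.** Let $\varepsilon_0,\varepsilon_1,\dots$ be independent fair signs and $a,\lambda\in(0,1)$. Set
$$V_{a,\lambda}=\prod_{i\ge0}(1+\varepsilon_ia\lambda^i),\qquad b_i=\operatorname{artanh}(a\lambda^i),\qquad Y=\sum_{i\ge0}\varepsilon_ib_i ,$$
and let $\mu_{a,\lambda}$ be the law of $Y$.

Since $\log(1\pm y)=\frac12\log(1-y^2)\pm\operatorname{artanh}y$, the bounded variables $\log V$ and $Y$ differ by a constant. We may therefore work with $Y$. For fixed $a$,
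$$b_i=a\lambda^i+\tfrac13a^3\lambda^{3i}+O(\lambda^{5i}).\tag{1}$$

### 1.1 Main results

**Theorem 1.**

1. *If $\lambda<\frac12$, the law of $V_{a,\lambda}$ is singular for every $a$.*
2. *If $\lambda=\frac12$, it has a bounded density for every $a$.*
3. *For every $\lambda\in(\frac12,1)$ there is a set $E_\lambda$ of Hausdorff dimension zero such that the law is absolutely continuous for all $a\in(0,1)\setminus E_\lambda$.*

**Theorem 2.** *Let $m\ge10$, let $\Pi(y)=1-y-\dots-y^m$, and let $\lambda\in(\frac12,1)$ be the positive root of $\Pi$.*

1. *For every integer $s\ge2$, the number $a=\sqrt{3\lambda^s/\Pi(\lambda^3)}$ lies in $(0,1)$, and the law of $V_{a,\lambda}$ is singular.*
2. *There is no $a\in(0,1)$ for which $V_{a,\lambda}$ has a density in $L^2$.*

### 1.2 Earlier work

Keeping only the first term of (1) gives a multiple of the Bernoulli convolution $X=\sum\varepsilon_i\lambda^i$. The additive regime of [1, §20.2.2] has the same form.

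Erdős [3] showed that $X$ is singular when $1/\lambda\in(1,2)$ is a Pisot number, such as the golden ratio. Solomyak [5] obtained an $L^2$ density for almost every $\lambda>\frac12$. Shmerkin [7], using Hochman [6], obtained a density outside a zero-dimensional set of $\lambda$. Recent preprints give an arithmetic criterion and singular examples beyond the Pisot case [13], and an entropy criterion for algebraic $\lambda$ outside the Salem case [14].

These results concern the linear series, in which $a$ is only a scale factor. Theorem 1 covers every $\lambda$, including those at which the linear series has dimension less than one. Peres, Simon and Solomyak [15] remove arithmetic obstructions by adding independent noise to each contraction ratio. Here the coefficients are deterministic, and $b_i/(a\lambda^i)\to1$ exponentially fast. We know of no earlier treatment of absolute continuity for the product.

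We use several existing methods:

- Shmerkin's splitting into a factor of full dimension and a factor with Fourier decay [7];
- the Erdős–Kahane counting argument [3, 4], run at a fixed ratio as in Shmerkin and Solomyak [16];
- the disintegration into random self-similar measures used in [8];
- the local entropy averages of Hochman and Shmerkin [9].

What is added is the use of the cubic term to recover entropy lost in exact overlaps, an inequality showing that enough is recovered, and the resonance in Theorem 2. Exceptional scalings of another kind appear for convolutions of Cantor measures in [17].

### 1.3 Organization

Section 2 derives Theorem 1 from three propositions. Section 3 proves Theorem 2, and Section 4 draws the consequences. The propositions are proved in the appendix.

## 2 THE CUBIC TERM AND THE DENSITY

### 2.1 Notation and results used

Logarithms are natural and $H$ is Shannon entropy. Put
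$$\chi=\log\frac1\lambda,\qquad X_n=\sum_{i<n}\varepsilon_i\lambda^i,\qquad h=\lim_n\frac{H(X_n)}n=\inf_n\frac{H(X_n)}n .$$
The number $h$ is the Garsia entropy.

For a bounded variable $Z$, write $H(Z;r)=H(\lfloor Z/r\rfloor)$. We use two standard facts, also for conditional laws.

- If $Z-Z'$ is within $Cr$ of a constant, then $H(Z;r)=H(Z';r)+O_C(1)$.
- If the law of $Z$ has exact dimension $\alpha$, then $H(Z;r)/\log(1/r)\to\alpha$ as $r\to0$.

A law has *full dimension* if it gives mass zero to every Borel set of Hausdorff dimension less than one.

We rely on three theorems.

**(A)** (Kittle and Kogler [11]; OpenAI [12]; exact dimensionality is from [10].) Let $\xi_j$ be i.i.d. real variables with finitely many values, and let $0<r<1$. Then $\sum_j r^j\xi_j$ has exact dimension $\min\{1,h_\xi/\log(1/r)\}$, where $h_\xi=\lim\frac1nH(\sum_{j<n}r^j\xi_j)$. For algebraic data this goes back to [6].

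**(B)** (Saglietti, Shmerkin and Solomyak [8, Theorems 1.2 and 1.3].) Let $(\tau_j,\xi_j)$ be i.i.d. pairs with finitely many values, with $\xi_j$ real. Let $0<r<1$ and $H(\xi_0\mid\tau_0)>\log(1/r)$. Suppose there is $c>0$ with the following property: for all large $n$, distinct strings $(\xi_j)_{j<n}$ that are possible given the same $(\tau_j)$ have sums $\sum_{j<n}r^j\xi_j$ at least $c^n$ apart. Then the conditional law of $\sum_jr^j\xi_j$ given $(\tau_j)$ almost surely has exact dimension one.

**(C)** (Shmerkin [7, Lemma 2.1].) If $\mu$ has full dimension and $|\hat\nu(t)|=O(|t|^{-\sigma})$ for some $\sigma>0$, then $\mu*\nu$ is absolutely continuous.

### 2.2 Three propositions

**Proposition 1.** *If $\frac12<\lambda\le2^{-1/2}$, then*
$$2h+\log2>3\chi.\tag{2}$$

> **Remark 1: How to read the inequality.** At resolution $\lambda^n$, the cubic term in (1) is visible for the first $n/3$ signs and distinguishes them. They carry entropy $\log2$ each. The other $2n/3$ signs act linearly and carry $h$ each. Inequality (2) says that the total exceeds the entropy $n\chi$ needed to fill an interval. Such weighted sums are familiar from self-affine measures [10]. This remark is only a guide to the proof.

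**Proposition 2.** *Let $\frac12<\lambda\le2^{-1/2}$. There is an integer $k\ge2$ such that, for all $a$ outside a set of Hausdorff dimension zero, the law of*
$$\sum_{i\not\equiv k-1\ (\mathrm{mod}\ k)}\varepsilon_ib_i$$
*has full dimension.*

**Proposition 3.** *Let $0<\lambda<1$. For all $a$ outside a set of Hausdorff dimension zero, there is $\sigma>0$ with $|\hat\mu_{a,\lambda}(t)|=O(|t|^{-\sigma})$.*

### 2.3 Proof of Theorem 1

(1) The support of $Y$ is covered by $2^n$ intervals of length $O(\lambda^n)$, so it has Lebesgue measure zero.

(2) Convexity of $\operatorname{artanh}$ gives $b_i\ge2b_{i+1}$. Hence $b_j-\sum_{j<i<n}b_i\ge b_{n-1}$ for $j<n$, and the $2^n$ sums $\sum_{i<n}\pm b_i$ are at least $4a2^{-n}$ apart. The remainder of the series is $O(2^{-n})$. Every interval of length $2^{-n}$ therefore has mass $O(2^{-n})$.

(3) Suppose first that $\lambda\le2^{-1/2}$, and take $k$ from Proposition 2. The omitted terms are independent of the others, and their sum has law $\mu_{a\lambda^{k-1},\lambda^k}$. By Proposition 3, this law has power Fourier decay outside a zero-dimensional set of $a$. Now apply (C).

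If $\lambda>2^{-1/2}$, let $\ell$ be the least integer with $\lambda^\ell\le2^{-1/2}$. Then $\lambda^\ell>\frac12$, and $\mu_{a,\lambda^\ell}$ is a convolution factor of $\mu_{a,\lambda}$. Take $E_\lambda=E_{\lambda^\ell}$. □

## 3 RESONANT ERROR RATES

We now prove Theorem 2. Since $m\ge10$, we have $\frac12<\lambda<0.51$. Also $2\lambda-1=\lambda^{m+1}$, so
$$(2\lambda)^{m+1}\le\exp\big((m+1)\,0.51^{m+1}\big)<1.008 .$$
Therefore
$$\log(2\lambda)\le\lambda^{m+1}<0.504\cdot2^{-m}.\tag{3}$$

Call $i$ a *site* if $\varepsilon_{i+1}=\dots=\varepsilon_{i+m}=-\varepsilon_i$, and call $\{i,\dots,i+m\}$ its *window*. Each $i$ is a site with probability $2^{-m}$. The windows of two sites $i<i'$ can meet only if $i'=i+m$.

Because $\Pi(\lambda)=0$, the window of a site contributes
$$\tfrac13\varepsilon_ia^3\Pi(\lambda^3)\lambda^{3i}+O(\lambda^{5i})\tag{4}$$
to $Y$. Constants in this section may depend on $a$ and $m$.

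### 3.1 Singularity

We have $\Pi(\lambda^3)>0.84$ and $3\lambda^2<0.79$, so the stated $a$ is less than one. For this $a$, expression (4) equals $\varepsilon_ia\lambda^{3i+s}+O(\lambda^{5i})$. Its leading term is cancelled by the term of index $3i+s$ whenever $\varepsilon_{3i+s}=-\varepsilon_i$.

Fix a large $n$ and consider two kinds of move on the first $n$ signs.

- **Type I.** At a site $i\in[n/3,\,n-m)$, reverse the signs in its window. This changes $Y$ by $O(\lambda^{3i})$.
- **Type II.** At a site $i\in[n/5,\,(n-s)/3)$ with $\varepsilon_{3i+s}=-\varepsilon_i$, reverse its window and also $\varepsilon_{3i+s}$. This changes $Y$ by $O(\lambda^{5i})$.

Discard a move at $i$ if $i+m$ is also a site. Discard a type II move if $3i+s$ lies in the window of any site. Let $N_n$ be the number of remaining moves. They act on disjoint sets of indices.

For a given $i$, the two kinds of discard have probability at most $2^{-2m}$ and $(m+1)2^{-2m}$. Hence
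$$\liminf_n\frac{\mathbb EN_n}{n}\ge2^{-m}\Big[\tfrac23+\tfrac1{15}-2^{-m}\Big(\tfrac45+\tfrac2{15}(m+1)\Big)\Big]>0.7311\cdot2^{-m}.$$
The variable $N_n$ is a sum of indicators. Each depends on boundedly many signs, and each sign affects boundedly many of them. Its variance is thus $O(n)$. With $\gamma=0.506\cdot2^{-m}<0.731\cdot2^{-m}\log2$, Chebyshev's inequality gives
$$\mathbb P(2^{N_n}\ge e^{\gamma n})\to1 .$$

The subsets of the remaining moves produce $2^{N_n}$ distinct words of length $n$. Summing the two geometric series of errors, every continuation of any of these words has its sum within $C\lambda^n$ of $Y$. So the sets
$$A_n=\big\{y:\ \mu_{a,\lambda}([y-C\lambda^n,\,y+C\lambda^n])\ge2^{-n}e^{\gamma n}\big\}$$
satisfy $\mu_{a,\lambda}(A_n)\to1$.

A subset of $A_n$ whose points are more than $2C\lambda^n$ apart has at most $2^ne^{-\gamma n}$ elements. The Lebesgue measure of $A_n$ is therefore at most $4C(2\lambda)^ne^{-\gamma n}$, which tends to zero by (3). This proves singularity. □

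### 3.2 No square integrable density

Now let $a$ be arbitrary, and let $Y'$ be an independent copy of $Y$, with signs $\varepsilon'$. If $Y$ had an $L^2$ density, $Y-Y'$ would have a bounded density. Then $\mathbb P(|Y-Y'|\le C\lambda^n)$ would be $O(\lambda^n)$.

Let $S$ be a set of integers in $[n/3,\,n-m)$ with gaps greater than $m$. Consider the event that each $i\in S$ is a site of $\varepsilon$, and that the first $n$ signs of $\varepsilon'$ are those of $\varepsilon$ with these windows reversed. It has probability $2^{-m|S|-n}$, and by (4) it implies $|Y-Y'|\le C\lambda^n$. Different sets $S$ give disjoint events.

Let $f(\ell)$ be the sum of $2^{-m|S|}$ over such subsets of $\ell$ consecutive integers, with $f(\ell)=1$ for $\ell\le0$. Then
$$f(\ell)=f(\ell-1)+2^{-m}f(\ell-m-1).$$
The number $g=1+0.9\cdot2^{-m}$ satisfies $g^m(g-1)\le2^{-m}$, so $f(\ell)\ge g^\ell$ by induction. Thus, for some $c>0$,
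$$\lambda^{-n}\,\mathbb P(|Y-Y'|\le C\lambda^n)\ge c\,(2\lambda)^{-n}g^{2n/3}.$$
Since $\frac23\log g>0.59\cdot2^{-m}$, the right side is unbounded by (3). □

## 4 CONCLUSION AND CONSEQUENCES

> **Remark 2: Linearization changes the type of the law.** Take $\lambda=(\sqrt5-1)/2$. Replacing $\log(1+y)$ by $y$ gives a singular law for every $a$. The exact law has a density for all $a$ outside a zero-dimensional set, and so for arbitrarily small error rates.

> **Remark 3: The margin is narrow.** At the rates of Theorem 2, the entropy surplus $\log(2\lambda)$ is about $0.5$ in units of $2^{-m}$. Type I moves use about $\frac23\log2\approx0.462$ of it. The resonance raises this to about $\frac{11}{15}\log2\approx0.508$. If the cubic term were absent from (1), every site beyond $n/5$ could be reversed, and the same count would give singularity for every $a$.

Theorem 2 shows that Theorem 1(3) cannot be strengthened to all $a$, or to $L^2$ densities. We do not know whether $E_\lambda$ can always be taken countable. The proof does not name any particular $a$ that gives a density when $\lambda>\frac12$.

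## 5 APPENDIX: DERIVATIONS AND PROOFS

### 5.1 Proof of Proposition 1

Put $z=2\lambda$. Inequality (2) is equivalent to
$$\log2-h<\tfrac32\log z.\tag{5}$$

Since $\lambda^2\le\frac12$, the value of $X_{2n}$ and the odd-indexed signs determine the even-indexed signs. So $h\ge\frac12\log2$, which gives (5) for $z>2^{1/3}$. From now on assume $z\le2^{1/3}$, so that $\lambda<0.63$.

We have $H(\varepsilon_0,X_n)=\log2+H(X_{n-1})$. Also $X-X_n$ is independent of $(\varepsilon_0,X_n)$. Hence
$$H(X_n)-H(X_{n-1})=\log2-H(\varepsilon_0\mid X_n)\ge\log2-H(\varepsilon_0\mid X).$$

Let $d_i=(1+\varepsilon_i)/2$ and $W=(1-\lambda)\sum d_i\lambda^i\in[0,1]$, an affine image of $X$. The digit $d_0$ is determined by $W$ unless $W\in[1-\lambda,\lambda]$. By conditioning on $d_0$ and using the symmetry of $W$, that event has probability $\mathbb P(W\le x)$, where $x=2-1/\lambda$. Therefore
$$\log2-h\le\mathbb P(W\le x)\,\log2.\tag{6}$$

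**The case $d_0=0$.** The variable $U=\sum d_i2^{-i-1}$ is uniform on $[0,1]$. The ratio of the $i$th coefficients of $W$ and $U$ is $(2-z)z^i$. So $W\ge z(2-z)U$ when $d_0=0$, and
$$\mathbb P(d_0=0,\ W\le x)\le\frac{2(z-1)}{z^2(2-z)}\le\frac{4(z-1)}{z+1}\le2\log z .$$
The middle step uses $2z^2(2-z)-(z+1)=(z-1)(1+2z-2z^2)\ge0$.

**The case $d_0=1$.** Here $W\le x$ requires $x\ge1-\lambda$. This forces $\lambda>0.618$ and $\log z>0.21$. In that range,
$$x-(1-\lambda)<0.043<(1-\lambda)\lambda^4,$$
so $d_1=\dots=d_4=0$. This case has probability at most $\frac1{32}<0.15\log z$.

In all, $\mathbb P(W\le x)\le2.15\log z$. Since $2.15\log2<1.5$, (5) follows from (6). □

### 5.2 Proof of Proposition 2

For $k\ge2$, put $\rho=\lambda^k$, $r=\rho^3$ and $u=a^2/3$. Let $w_j=(\varepsilon_{jk},\dots,\varepsilon_{jk+k-2})$. For a word $w=(e_0,\dots,e_{k-2})$, define
$$p(w)=\sum_ie_i\lambda^i,\qquad q(w)=\sum_ie_i\lambda^{3i}.$$
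By (1), the sum in Proposition 2, divided by $a$, is
$$Z=\sum_{j\ge0}\big[\rho^jp(w_j)+u\,r^jq(w_j)+g_j(w_j)\big],\qquad|g_j|\le C\rho^{5j}.\tag{7}$$

We first study a model in which the linear and cubic parts use independent signs. Let $(w'_j)$ be an independent copy of $(w_j)$, and set
$$P_n=\sum_{j<3n}\rho^jp(w_j'),\qquad Q_n=\sum_{j<n}r^jq(w_j),$$
$$\mathcal H_n=H\big(P_n+uQ_n;\ r^n\ \big|\ p(w_0),\dots,p(w_{n-1})\big).$$

**Lemma 1.** *For $k$ large enough in terms of $\lambda$, and all $u$ outside a set of Hausdorff dimension zero,*
$$\liminf_n\frac{\mathcal H_n}{n\log(1/r)}\ge1.\tag{8}$$

*Proof.* Suppose first that $h>\chi$. Deleting $n$ signs costs at most $n\log2$ of entropy, so
$$H\Big(\sum_{j<n}\rho^jp(w'_j)\Big)\ge H(X_{kn})-n\log2\ge n(kh-\log2).$$
For large $k$ this exceeds $nk\chi$. By (A), $P_\infty$ has exact dimension one. Conditioning further on all the $w_j$ gives $\mathcal H_n\ge H(P_\infty;r^n)-O(1)$. So (8) holds for every $u$.

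Now suppose that $h\le\chi$. By (A), $X$ has exact dimension $h/\chi$.

*Separating the linear part.* Write $P_n=\sum_{j<n}r^j\zeta_j$. The $\zeta_j$ are i.i.d. copies of a variable $\zeta$, which is $X_{3k}$ with three terms deleted. Thus $|\zeta|<4$ and, as $k\to\infty$,
$$H(\zeta;r)\ge H(X;r)-O(1)=3kh+o(k).$$

We may generate $\zeta$ as follows. For each possible value $l$ of $\lfloor\zeta/r\rfloor$, independently draw $y_l$ from the law of $\zeta$ given that value. Independently draw $I$ with the law of $\lfloor\zeta/r\rfloor$, and put $\zeta=y_I$.

Let $\tau'=((y_l)_l,\ I\bmod20)$. Given $\tau'$, the possible values of $\zeta$ are at least $19r$ apart, and
$$H(\zeta\mid\tau')\ge H(\zeta;r)-\log20 .$$
Do this independently for each $j$, and set
$$\tau_j=(\tau'_j,\,p(w_j)),\qquad\xi_j=\zeta_j+uq(w_j).$$

Given $(\tau_j)$, two possible strings $(\zeta_j)_{j<n}$ that first differ at $j$ satisfy
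$$|\Delta P_n|\ge r^j\Big(19r-\frac{8r}{1-r}\Big)\ge r^n .$$
Two strings $(w_j)_{j<n}$ that first differ at the sign of index $i<kn$ satisfy, since $\lambda^3\le2^{-3/2}$,
$$|\Delta Q_n|\ge2\lambda^{3i}\Big(1-\frac{\lambda^3}{1-\lambda^3}\Big)\ge\lambda^{3i+3}\ge r^n .$$

*Removing bad values of $u$.* For an integer $M\ge2$, let $G_{n,M}$ be the set of $u$ such that $|\Delta P_n+u\Delta Q_n|<r^{Mn}$ for some pair of strings with $\Delta Q_n\ne0$. It is a union of at most $2^{8kn}$ intervals of length at most $2r^{(M-1)n}$. Hence $\limsup_nG_{n,M}$ has dimension $O(1/M)$, and $G=\bigcap_M\limsup_nG_{n,M}$ has dimension zero.

Let $u\notin G$. For some $M$ and all large $n$, distinct strings $(\zeta_j,w_j)_{j<n}$ that are possible given $(\tau_j)$ produce values of $P_n+uQ_n$ at least $r^{Mn}$ apart. This is the separation required in (B).

Applied to strings that differ only at $j=0$, it also shows that $\xi_0$ and $\tau_0$ determine $(\zeta_0,w_0)$. Since $H(w_0\mid p(w_0))=(k-1)\log2-H(X_{k-1})$, we obtain
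$$H(\xi_0\mid\tau_0)=H(\zeta\mid\tau')+H(w_0\mid p(w_0))\ge k(2h+\log2)-o(k).$$
The $o(k)$ term does not depend on $u$. By Proposition 1, the right side exceeds $3k\chi=\log(1/r)$ for large $k$.

By (B), the law of $\sum r^j\xi_j$ given $(\tau_j)$ almost surely has exact dimension one. This sum is within $O(r^n)$ of $P_n+uQ_n$, and conditioning on $(\tau_j)$ refines the conditioning in $\mathcal H_n$. Fatou's lemma gives (8). □

**Lemma 2.** *If (8) holds for $u=a^2/3$, the law of $Z$ has full dimension.*

*Proof.* Fix an integer $L$ and put $R=r^L$. The constants $C,C_1,C_2$ below do not depend on $L$.

We reveal the linear values $p(w_j)$ three times as fast as the words themselves. For integers $t\ge0$, let
$$\mathcal F_t=\sigma\big(w_j,\ j<tL;\quad p(w_j),\ j<3tL\big),$$
$$Z_t=\sum_{j<3tL}\rho^jp(w_j)+\sum_{j<tL}\big[u\,r^jq(w_j)+g_j(w_j)\big],\qquad J_t=\lfloor Z_t/R^t\rfloor .$$
Then $J_t$ is $\mathcal F_t$-measurable and $|Z-Z_t|\le CR^t$. For $t\ge2$ we have $\rho^{5tL}\le R^{t+1}$, so
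$$Z_{t+1}-Z_t=R^t\Big[\sum_{j<3L}\rho^jp(w_{3tL+j})+u\sum_{j<L}r^jq(w_{tL+j})\Big]+O(R^{t+1}).$$

The words in the first sum are independent of $\mathcal F_t$ and of the words in the second sum. Of the latter, $\mathcal F_t$ reveals exactly their $p$-values. The conditional law of $J_{t+1}$ given $\mathcal F_t$ therefore has entropy at least $\Phi_t-C$, where $\Phi_t$ is a fixed function of $(p(w_{tL+j}))_{j<L}$ with mean $\mathcal H_L$. The $\Phi_t$ are i.i.d.

Let $\pi_t$ be the conditional probability, given $J_0,\dots,J_t$, of the observed value of $J_{t+1}$. By Gibbs' inequality,
$$\mathbb E(-\log\pi_t\mid\mathcal F_t)\ge\Phi_t-C\qquad(t\ge2).$$
The variable $\pi_t$ is $\mathcal F_{t+1}$-measurable. Given $J_t$, there are $O(1/R)$ possible values of $J_{t+1}$, so $\mathbb E\log^2\pi_t$ is bounded in $t$. The strong laws for martingale differences and for i.i.d. sums give
$$\liminf_{T\to\infty}\ -\frac1T\log\prod_{t<T}\pi_t\ \ge\ \mathcal H_L-C\qquad\text{a.s.}$$

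The product is the probability of the observed path $(J_1,\dots,J_T)$. Let $\Omega_{T_0}$ be the event that it is at most $e^{-T(\mathcal H_L-C-1)}$ for all $T\ge T_0$. These events increase to an event of probability one.

If $Z$ lies in a given interval $D$ of length $R^T$, each $J_t$ with $t\le T$ has at most $C_1$ possible values. Hence, for $T\ge T_0$,
$$\mathbb P(\Omega_{T_0},\ Z\in D)\le C_1^Te^{-T(\mathcal H_L-C-1)}=e^{-T(\mathcal H_L-C_2)} .$$
By the mass distribution principle, every Borel set charged by $Z$ has dimension at least $(\mathcal H_L-C_2)/(L\log(1/r))$. Let $L\to\infty$ and use (8). □

The map $u\mapsto\sqrt{3u}$ is locally Lipschitz on $(0,\infty)$, so it preserves dimension zero. The two lemmas prove Proposition 2. □

### 5.3 Proof of Proposition 3

It suffices to treat $a$ in a compact interval $[a_0,a_1]\subset(0,1)$. All constants are uniform on this interval.

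Put $\beta=1/\lambda$. For large $t$, choose $N$ with $t\lambda^N\in[1,\beta)$. Write $tb_i/\pi=K_i+\delta_i$, with $K_i\in\mathbb Z$ and $|\delta_i|\le\frac12$. Then
$$|\hat\mu_{a,\lambda}(t)|=\prod_i\cos(\pi\delta_i),\qquad K_i+\delta_i=\frac{ta}{\pi}\lambda^i+\frac{ta^3}{3\pi}\lambda^{3i}+O(\lambda^{5i-N}).$$

Let $\Lambda=1+\beta+\beta^3+\beta^4$ and $\eta=1/(5\Lambda)$. Let $M=\lceil N/5\rceil+M_0$, with the constant $M_0$ chosen so that the error term is at most $\eta$ for $i\ge M$.

Both $\lambda^i$ and $\lambda^{3i}$ solve the recurrence $x_i=(\beta+\beta^3)x_{i+1}-\beta^4x_{i+2}$. Hence, for $i\ge M$,
$$\big|K_i-(\beta+\beta^3)K_{i+1}+\beta^4K_{i+2}\big|\le\Lambda\big(\eta+\max_{0\le l\le2}|\delta_{i+l}|\big).$$
Given $K_{i+1}$ and $K_{i+2}$, there are thus at most $C$ choices for $K_i$. There is at most one choice if the three $|\delta_{i+l}|$ are at most $\eta$. The integers $K_{N+1}$ and $K_{N+2}$ are bounded.

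For small $\theta>0$, let $B_{N,\theta}$ be the set of $a\in[a_0,a_1]$ for which some $t\in[\beta^N,\beta^{N+1})$ has at most $\theta N$ indices $i\in[M,N+2]$ with $|\delta_i|>\eta$. Choose these indices and then work downward in $i$. The number of possible pairs $(K_M,K_{M+1})$ is at most
$$C^{1+3\theta N}\sum_{j\le\theta N}\binom{N+3}{j}=O\big(e^{\varphi(\theta)N}\big),\qquad\text{where }\varphi(\theta)\to0\text{ as }\theta\to0 .$$

Since $\lambda\ne\lambda^3$, such a pair determines each of
$$\frac{ta}{\pi}\lambda^M\asymp\lambda^{-4N/5},\qquad\frac{ta^3}{3\pi}\lambda^{3M}\asymp\lambda^{-2N/5}$$
up to $O(1)$. Their ratio is $a^2\lambda^{2M}/3$, so the pair confines $a$ to an interval of length $O(\lambda^{2N/5})$.

Therefore $\limsup_NB_{N,\theta}$ has dimension at most $5\varphi(\theta)/(2\chi)$, and the intersection of these sets over $\theta$ has dimension zero. For $a$ outside this intersection, there is $\theta>0$ such that
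$$|\hat\mu_{a,\lambda}(t)|\le\cos(\pi\eta)^{\theta N}$$
for all large $t$. Since $N=\chi^{-1}\log t+O(1)$ and $\hat\mu_{a,\lambda}$ is even, this is power decay. □
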